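# How Many Centers Does a Support Vector Machine Classifier with a Christoffel–Darboux Kernel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $p$-norm support vector machine classifiers built from $n$ sections of the Christoffel–Darboux kernel of a Jacobi weight on $[-1,1]^d$. The full kernel space has dimension $N^d$. We prove that the Bayes error can be approached if and only if $n\ge(1-o(1))(N/2)^d$, while beating random guessing takes order $N$ centers in every dimension. Below the first threshold we find the exact limit of the $p$-norm risk: the machine learns its target on an explicit set and gains nothing elsewhere. For $d=1$ we also find the limit of the least misclassification error over all classifiers with $n$ centers. The hinge loss attains it, while the squared hinge loss can fail to.

**Index Terms**—Support vector machine classification; Data dependent hypothesis spaces; Sparsity; Christoffel–Darboux kernel; Gauss quadrature.

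## I. INTRODUCTION AND RESULTS

A kernel classifier is stored as a list of centers and coefficients, and the length of the list is the cost of using it. Error analysis for polynomial kernels usually takes enough centers to reproduce a good approximant of the target [1], [2]. We ask what can be learned with fewer.

Let $X=[-1,1]^d$ and let $\rho$ be a distribution on $X\times\{-1,1\}$, with regression function $f_\rho(x)=E(y\mid x)$. We assume that the marginal distribution is

$$d\rho_X=\prod_{i=1}^d w(x_i)\,dx_i,\qquad w(x)=c(1-x)^{\alpha_1}(1+x)^{\alpha_2},\quad \alpha_1,\alpha_2>-1 .$$

The misclassification error of $\operatorname{sgn}f$ and the Bayes error are

$$\mathcal R(\operatorname{sgn}f)=\frac12-\frac12\int f_\rho\operatorname{sgn}f\,d\rho_X,\qquad \mathcal R^*=\frac12-\frac12\int|f_\rho|\,d\rho_X .$$

Here $\operatorname{sgn}0=0$, so ties are decided by a fair coin. For $1\le p<\infty$, the $p$-norm hinge risk is $\mathcal E(f)=E(1-yf(x))_+^p=\int\phi_{f_\rho}(f)\,d\rho_X$, where

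$$\phi_r(u)=\tfrac{1+r}2(1-u)_+^p+\tfrac{1-r}2(1+u)_+^p .$$

It has a minimizer $f^*:X\to[-1,1]$, and we write $\mathcal E^*=\mathcal E(f^*)$. The gain from predicting $f^*(x)$ instead of $0$ is

$$G_p(x)=1-\min_u\phi_{f_\rho(x)}(u).$$

Thus $G_1=|f_\rho|$ and $G_2=f_\rho^2$. The projection operator is $\pi(f)=\max(-1,\min(1,f))$.

Let $p_k$ be the orthonormal polynomials of $w$, and let $\Pi_N$ be the space of polynomials of degree less than $N$ in each variable. With the norm of $L_2(\rho_X)$, its reproducing kernel is

$$K_N(x,t)=\prod_{i=1}^d\sum_{k=0}^{N-1}p_k(x_i)p_k(t_i).$$

For a finite set of centers $T\subset X$, put

$$\mathcal H^T_{K_N}=\operatorname{span}\{K_N(\cdot,t):t\in T\},\qquad \Sigma_{N,n}=\bigcup_{|T|\le n}\mathcal H^T_{K_N}.$$

Sheng and Ye [1] studied the $p$-norm machine on $\mathcal H^T_{K_N}$ for $d=1$. They used Gauss nodes, numerous enough for the space to contain a de la Vallée Poussin mean of the target. For recent use of the product kernels in classification, see [3]. We leave the centers free and limit only their number. As in [1], there is no offset term.

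Unless stated otherwise, $N\to\infty$ and

$$\frac{n}{(N/2)^d}\to\gamma\in[0,\infty].\tag{1}$$

Let $d\omega=\prod_i dx_i/(\pi\sqrt{1-x_i^2})$ be the arcsine measure and let $\kappa=d\omega/d\rho_X$. For bounded measurable $g\ge0$, define

$$L_\gamma(g)=\inf\Big\{\int_{X\setminus A}g\,d\rho_X:\ \omega(A)\le\gamma\Big\}.$$

**Theorem 1.1.** *If $f_\rho$ is continuous, then for every $d$ and $p$,*

$$\inf_{f\in\Sigma_{N,n}}\mathcal E(f)-\mathcal E^*\to L_\gamma(G_p).$$

A function with large risk may still have the right sign. The next two theorems therefore concern

$$\mathcal R_{N,n}=\inf_{f\in\Sigma_{N,n}}\mathcal R(\operatorname{sgn}f).$$

They assume no regularity of $f_\rho$ and no bound on the coefficients. Their lower bounds apply to every algorithm with output in $\Sigma_{N,n}$, whatever the sample size.

**Theorem 1.2.** *If $d=1$, then $\mathcal R_{N,n}-\mathcal R^*\to\frac12L_\gamma(|f_\rho|)$.*

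**Theorem 1.3.** *Let $d\ge1$, let $f_\rho\ne0$ almost everywhere, and let $n=n(N)$ be any sequence. Then*

*(i) $\mathcal R_{N,n}\to\mathcal R^*$ if and only if $\liminf n/(N/2)^d\ge1$;*

*(ii) $\mathcal R_{N,n}\to\frac12$ if and only if $n=o(N)$.*

So for $d\ge2$ there is a wide range, $N\le n=o(N^d)$, in which some classifiers beat random guessing although, for continuous $f_\rho$, no function has asymptotically smaller $p$-norm risk than $f=0$.

Now let $z=\{(x^{(i)},y^{(i)})\}_{i=1}^m$ be an independent sample from $\rho$. Let $f_z\in\Sigma_{N,n}$ be chosen measurably so as to minimize, to within $1/m$,

$$\mathcal E_z(f)+\lambda\|f\|_{L_2(\rho_X)}^2,\qquad \mathcal E_z(f)=\frac1m\sum_{i=1}^m\big(1-y^{(i)}f(x^{(i)})\big)_+^p .\tag{2}$$

Put $a_j=\max(\alpha_j+\frac12,0)$ and $a=\max(a_1,a_2)$.

**Theorem 1.4.** *Let $f_\rho$ be continuous with $|f_\rho|<1$. As $m\to\infty$, suppose that $N\to\infty$, that (1) holds, that $0\le\lambda\to0$, and that $N^{2d(1+a)}\log N=o(m)$. Then*

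$$\mathcal E(f_z)-\mathcal E^*\to L_\gamma(G_p)\quad\text{in probability.}$$

*Suppose further that $0<\gamma<1$ and that, for some $\eta>0$, the set $A_p=\{G_p>\eta\kappa\}$ has $\omega(A_p)=\gamma$ while $\{G_p=\eta\kappa\}$ is a null set. Then, in probability,*

*(a) $\int_{A_p}|\pi(f_z)-f^*|\,d\rho_X\to0$;*

*(b) if $p>1$, then $\int_{X\setminus A_p}|\pi(f_z)|\,d\rho_X\to0$;*

*(c) if $d=1$, then $\mathcal R(\operatorname{sgn}f_z)-\mathcal R^*\to\frac12\int_{X\setminus A_p}|f_\rho|\,d\rho_X$. For $p=1$ this is the optimal value in Theorem 1.2.*

The choice $N\sim m^\zeta$, $\lambda=\exp(-2m^\zeta)$ of [1] is admissible when $0<\zeta<1/(2d(1+a))$.

For example, take the uniform distribution on $[-1,1]$ and $f_\rho(x)=x/2$. With $x=\cos\theta$ we have $A_1=\{|\sin2\theta|>\cos(\pi\gamma/2)\}$. The error of the hinge machine tends to

$$\tfrac12-\tfrac18\sin(\pi\gamma/2),\qquad 0<\gamma<1,$$

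and no classifier with as many centers does better in the limit. The set $A_2$ is a superlevel set of $x^2\sqrt{1-x^2}$ and differs from $A_1$. Hence the 2-norm machine is strictly worse for every $0<\gamma<1$.

We now compare with earlier work. Machines with a limited number of free centers go back to Burges [4], and a scheme of the form (2) appears in [5]. Steinwart [6] bounds from below the number of support vectors of the usual machine. Cotter, Shalev-Shwartz and Srebro [7] obtain worst-case optimal sparsity in terms of the norm of a predictor. Our bounds hold for each fixed distribution and all expansions, and they have exact constants.

The number $(N/2)^d$ comes from cubature. A formula exact on $\Pi_N$ needs about that many nodes, since otherwise the square of a polynomial vanishes at all of them [8]. We borrow this idea. The closest quantitative results we know use Vybíral's Schur product technique [9], [10]. In the periodic setting, Corollary 1 of [10] implies that the squared $L_2$ distance from the constant $1$ to an $n$-term expansion is at least $1-\gamma-o(1)$. That is the analogue of the lower bound in Theorem 1.1 for the square loss and a constant target. It is a Hilbert space estimate and does not restrict the sign. Known estimates for signs, such as [11], [12], assume a spectral gap or a prescribed set of frequencies, whereas an element of $\Sigma_{N,n}$ may contain every degree below $N$.

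We do not determine the limit of $\mathcal R_{N,n}$ between the two thresholds of Theorem 1.3 when $d\ge2$.

Throughout, constants $C$ do not depend on $N,n,m,T$ or the coefficients. All limit statements remain valid along subsequences. The measures $\omega$ and $\rho_X$ are equivalent, so convergence in measure means the same for both.

## II. THE APPROXIMATION ERROR

We recall two facts about Jacobi polynomials. The first is Darboux's formula [13, Theorem 8.21.8]. For $d=1$, uniformly on compact subsets of $(0,\pi)$,

$$p_k(\cos\theta)=\sqrt{2\kappa(\cos\theta)}\,\cos(k\theta+\beta(\theta))+O(1/k),\tag{3}$$

where $\beta(\theta)=(\alpha_1+\alpha_2+1)\theta/2-(2\alpha_1+1)\pi/4$. Consequently the zeros of $p_k$ are asymptotically arcsine distributed. Also, for every $d$, $K_M(x,x)/M^d\to\kappa(x)$ locally uniformly in the interior of $X$.

The second is Nevai's estimate for generalized Christoffel functions [14, Section 6.3]. For fixed $1\le\nu<\infty$, $\deg P<N$ and $x\in[-1,1]$,

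$$|P(x)|^\nu\le CN\big(\sqrt{1-x}+\tfrac1N\big)^{-2\alpha_1-1}\big(\sqrt{1+x}+\tfrac1N\big)^{-2\alpha_2-1}\int_{-1}^1|P|^\nu w .$$

Put $\Omega(x)=\prod_i(1-x_i)^{-a_1}(1+x_i)^{-a_2}$, which lies in $L_1(\rho_X)$. Applying the estimate in each variable gives

$$|P(x)|^\nu\le CN^d\min\{\Omega(x),N^{2ad}\}\int|P|^\nu d\rho_X,\qquad P\in\Pi_N.\tag{4}$$

With $\nu=2$ this yields $K_N(x,x)\le CN^d\Omega(x)$ and $|K_N(x,t)|\le CN^{d(1+2a)}$.

Define

$$e_r(u)=\phi_r(u)-\min\phi_r,\qquad \Delta_r(u)=\phi_r(u)-1+pru .$$

Both are nonnegative, since $1-pru$ is the tangent to $\phi_r$ at $0$. We omit the subscript when $r=f_\rho(x)$.

**Proposition 2.1.** *Let $g$ be bounded and measurable, with $\omega(g\ne0)\le\gamma$. There are $f_N\in\Sigma_{N,n}$ such that $\|f_N\|_\infty\le\|g\|_\infty+1$ and $f_N\to g$ in measure.*

**Proposition 2.2.** *Let $f_\rho$ be continuous and let $f_N\in\Sigma_{N,n}$. There are measurable $s_N:X\to[0,1]$ with $\liminf\int s_N\,d\omega\ge1-\gamma$ such that*

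$$\mathcal E(f_N)-\mathcal E^*\ge\int\Big[s_NG_p+(1-s_N)\,e(\pi(f_N))+s_N\,\Delta(\pi(f_N))\Big]d\rho_X-o(1).\tag{5}$$

For the lower bounds we set

$$M=\lfloor N/2-\sqrt N\rfloor,\qquad \kappa_N(x)=K_M(x,x)/M^d,\qquad Z_T=\{q\in\Pi_M:q|_T=0\}.$$

Then $\dim Z_T\ge M^d-n$ and $n/M^d\to\gamma$. By Scheffé's lemma, $\kappa_N\to\kappa$ in $L_1(\rho_X)$.

**Lemma 2.3.** *Fix a polynomial $h$. For all large $N$, every $T$, every $f\in\mathcal H^T_{K_N}$ and every $q\in Z_T$, we have $\int fhq^2\,d\rho_X=0$.*

*Proof.* For large $N$ we have $hq^2\in\Pi_N$. If $f=\sum_{t\in T}c_tK_N(\cdot,t)$, the integral is $\sum_tc_th(t)q(t)^2=0$. ∎

**Lemma 2.4.** *For every $\varepsilon>0$ there is a polynomial $\tau$ such that, for all large $N$, $0\le\tau\kappa_N\le1$ on $X$ and $\int(1-\tau\kappa_N)\,d\rho_X\le\varepsilon$.*

*Proof.* Let $D=\prod_i(1-x_i^2)^j$ with an integer $j>a$. We have $D\kappa_N\le CD\Omega$, and $D\Omega$ tends to $0$ at the boundary. Hence $D\kappa_N$ converges uniformly on $X$ to the continuous function $D\kappa$, which is positive in the interior.

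For $\delta>0$, the function $D\kappa/(D\kappa+\delta)$ has maximum less than $1$. For small $\delta$ its integral exceeds $1-\varepsilon/2$. Take $\tau=D\tau_1$, where the polynomial $\tau_1$ is sufficiently close to $1/(D\kappa+\delta)$ uniformly on $X$. ∎

*Proof of Proposition 2.1.* If $\gamma=0$, take $f_N=0$. Let $\gamma>0$. Restrict $g$ to a compact subset of $\{g\neq0\}$ whose $\omega$-measure is nearly full but less than $\gamma$, and then mollify. This approximates $g$ in measure without increasing its supremum norm. By a diagonal argument, it suffices to obtain uniform convergence when $g$ is $C^\infty$ and $\omega(\operatorname{supp}g)<\gamma$.

Let $l=\lceil\sqrt N\rceil$ and $k=\lceil(N+l)/2\rceil$. By Jackson's theorem there is $q\in\Pi_{l+1}$ with $\|g-q\|_\infty$ decaying faster than every power of $N$. The product Gauss formula with $k^d$ nodes $t$ has positive weights $\lambda_t$ of sum $1$. It is exact up to degree $2k-1\ge N-1+l$ in each variable, so $q=\sum_t\lambda_tq(t)K_N(\cdot,t)$. Put

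$$f_N=\sum_t\lambda_t\,g(t)K_N(\cdot,t).$$

Then $\|f_N-q\|_\infty\le CN^{d(1+2a)}\|g-q\|_\infty\to0$. Only nodes in the closed set $\operatorname{supp}g$ contribute. Their number is at most $(\omega(\operatorname{supp}g)+o(1))k^d$, which is at most $n$ for large $N$. ∎

*Proof of Proposition 2.2.* Let $T$ be the set of centers of $f_N$. Take an orthonormal basis $(q_j)$ of $Z_T$ in $L_2(\rho_X)$ and put

$$S=\sum_jq_j^2,\qquad s_N(x)=S(x)/K_M(x,x).$$

Extending the basis to $\Pi_M$ shows that $0\le s_N\le1$. Moreover,

$$\int s_N\,d\omega=\int s_N\kappa_N\,d\rho_X+o(1)=\frac{\dim Z_T}{M^d}+o(1),$$

so $\liminf\int s_N\,d\omega\ge1-\gamma$.

Fix $0<\varepsilon<\frac12$ and a polynomial $h$ with $|h-(1-\varepsilon)f_\rho|\le\varepsilon$ on $X$. Writing $r=f_\rho(x)$ and $h=h(x)$, we have $|h-r/2|\le\frac12$ and $|h-r|\le2\varepsilon$. The derivative of $\phi_r(u)+phu$ is at least $p(\frac{1-r}2+h)\ge0$ for $u>1$. It is at most $p(h-\frac{1+r}2)\le0$ for $u<-1$. Therefore, for all real $u$,

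$$e(u)+phu\ \ge\ e(\pi(u))+ph\,\pi(u)\ \ge\ G_p+\Delta(\pi(u))-2p\varepsilon.\tag{6}$$

Take $\tau$ from Lemma 2.4 and put $\chi=\tau S/M^d=\tau\kappa_Ns_N$. For large $N$ we have $0\le\chi\le s_N$ and $\int(s_N-\chi)\,d\rho_X\le\varepsilon$. Lemma 2.3, applied to the polynomial $\tau h$, gives $\int\chi hf_N\,d\rho_X=0$. By (6) and $e(u)\ge e(\pi(u))$,

$$\begin{aligned}\mathcal E(f_N)-\mathcal E^*&=\int\Big[(1-\chi)\,e(f_N)+\chi\big(e(f_N)+phf_N\big)\Big]d\rho_X\\&\ge\int\Big[(1-s_N)\,e(\pi(f_N))+\chi\big(G_p+\Delta(\pi(f_N))\big)\Big]d\rho_X-2p\varepsilon .\end{aligned}$$

The function $G_p+\Delta(\pi(f_N))$ is bounded by a constant depending only on $p$. So replacing $\chi$ by $s_N$ costs at most $C\varepsilon$. Since $s_N$ does not depend on $\varepsilon$, (5) follows. ∎

## III. THE MISCLASSIFICATION ERROR

Let $f_N\in\Sigma_{N,n}$. We call $u$ a *sign limit* if $\operatorname{sgn}f_N\to u$ weak-$*$ in $L_\infty(X)$ along a subsequence. Every sequence has a sign limit, and $|u|\le1$. Along that subsequence,

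$$\mathcal R(\operatorname{sgn}f_N)-\mathcal R^*\to\frac12\int(|f_\rho|-f_\rho u)\,d\rho_X\ \ge\ \frac12\int|f_\rho|(1-|u|)\,d\rho_X .\tag{7}$$

**Proposition 3.1.** *If $d=1$, every sign limit satisfies $\int|u|\,d\omega\le\gamma$.*

**Proposition 3.2.** *If $d\ge1$ and $\gamma<1$, every sign limit satisfies $\int(1-|u|)\,\Omega\,d\rho_X\ge c(1-\gamma)$, where $c>0$ depends only on $d$ and $w$.*

**Proposition 3.3.** *For each $d$ there is $c_d\neq0$ with the following property. Let $\varepsilon>0$ and $n\ge\varepsilon N$. Let $B=I_1\times\dots\times I_d$, where each $I_j\subset(-1,1)$ is a closed interval of arcsine measure at most $\varepsilon/d$. Then there are $f_N\in\Sigma_{N,n}$ with $\operatorname{sgn}f_N\to c_d1_B$ weak-$*$.*

The first proposition rests on a phase representation, in the spirit of argument-principle proofs of the Sturm–Hurwitz theorem (see [11]).

**Lemma 3.4.** *Let $d=1$ and $0\neq f\in\Sigma_{N,n}$. There is a piecewise $C^1$ function $\psi$ on $(0,\pi)$, of total variation at most $2\pi n+C$, such that almost everywhere on each compact interval $J\subset(0,\pi)$,*

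$$\operatorname{sgn}f(\cos\theta)=\operatorname{sgn}\big(\cos(N\theta+\psi(\theta))+\delta(\theta)\big),\qquad|\delta(\theta)|\le C_J/N .$$

*Proof.* Let $R(x)=\prod_{t\in T}(x-t)$. By the Christoffel–Darboux formula, $K_N(x,t)$ is a constant multiple of

$$\frac{p_N(x)p_{N-1}(t)-p_{N-1}(x)p_N(t)}{x-t}.$$

Hence $Rf=p_NP_1+p_{N-1}P_2$ with real polynomials $P_1,P_2$ of degree less than $n$. Put

$$Q(\theta)=P_1(\cos\theta)+e^{-i\theta}P_2(\cos\theta).$$

On $J$ we have $|P_1|+|P_2|\le C_J|Q|$, because $\sin\theta$ is bounded below. In particular $Q\not\equiv0$. By (3), away from the zeros of $Q$,

$$(Rf)(\cos\theta)=\sqrt{2\kappa(\cos\theta)}\,|Q(\theta)|\,\Big[\cos\big(N\theta+\beta(\theta)+\arg Q(\theta)\big)+O(1/N)\Big],$$

with a constant independent of $f$.

Factor $Q(\theta)=ce^{-in\theta}\prod_{j=1}^k(e^{i\theta}-z_j)$, where $k\le2n-1$. We have

$$\frac d{d\theta}\arg(e^{i\theta}-z)=\frac12+\frac{1-|z|^2}{2|e^{i\theta}-z|^2}.$$

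If $|z|\ne1$, the last term has $L_1$ norm $\pi$ over a period. If $|z|=1$, it vanishes, and the argument has one jump of size $\pi$ instead. Thus the variation of $\arg Q$ over a period is at most $2\pi(n-k/2)+\pi k=2\pi n$. Since $Q(-\theta)=\overline{Q(\theta)}$, the variation on $(0,\pi)$ is at most $\pi n$.

Let $\psi$ be $\beta+\arg Q$, increased by $\pi$ wherever $R(\cos\theta)<0$. This adds at most $n$ jumps of size $\pi$, which proves the lemma. ∎

*Proof of Proposition 3.1.* We may assume that $\gamma<\infty$ and $f_N\ne0$. Let $\psi_N$ be given by Lemma 3.4.

Let $F$ be continuous and $2\pi$-periodic, with $|F|\le1$ and mean $\bar F$. Let $\Phi$ be a periodic primitive of $F-\bar F$. The derivative of $\Phi(N\theta+\psi_N(\theta))$, as a measure, is $N(F-\bar F)(N\theta+\psi_N)\,d\theta$ plus a measure bounded by $(1+|\bar F|)\,|d\psi_N|$. For Lipschitz $h\ge0$ with compact support in $(0,\pi)$, integration by parts gives

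$$\Big|\int h\,\big[F(N\theta+\psi_N)-\bar F\big]\,d\theta\Big|\le\frac{1+|\bar F|}N\int h\,|d\psi_N|+\frac{\|\Phi\|_\infty\|h'\|_1}N.\tag{8}$$

Given $\varepsilon>0$, choose two such functions $F_\pm$ with $|\bar F_\pm|\le\varepsilon$ and

$$F_-(t)\le\operatorname{sgn}(\cos t+\delta)\le F_+(t)$$

for all $t$ and all sufficiently small $|\delta|$. Now let $h$ be Lipschitz and compactly supported in $(0,\pi)$, with $|h|\le1$. Apply (8) to the positive part of $h$ with $F_+$, and to its negative part with $F_-$. We obtain

$$\frac1\pi\int_0^\pi h(\theta)\operatorname{sgn}f_N(\cos\theta)\,d\theta\le\varepsilon+(1+\varepsilon)\frac{2n}N+o(1).$$

Let $N\to\infty$, then $\varepsilon\to0$, and take the supremum over $h$. ∎

Lemma 3.4 is a one-variable statement. In several variables we use $|f_N|$ itself as a weight, which removes the size of $f_N$ from the problem.

*Proof of Proposition 3.2.* We may assume that $f_N\ne0$, since otherwise $u=0$. Let $T$ be its set of centers. Take an orthonormal basis $(q_j)$ of $Z_T$ in $L_2(|f_N|\,d\rho_X)$ and put

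$$\sigma_N=M^{-d}\,|f_N|\sum_jq_j^2 .$$

Then $\int\sigma_N\,d\rho_X\ge1-n/M^d$.

The sum $\sum_jq_j(x)^2$ is the maximum of $q(x)^2$ over all $q\in Z_T$ with $\int|f_N|q^2\,d\rho_X=1$. Each $f_Nq^2$ belongs to $\Pi_{2N}$, so (4) with $\nu=1$ gives $\sigma_N\le C_0\Omega$. The functions $\sigma_N^\pm=\sigma_N1_{\{\pm f_N>0\}}$ therefore satisfy

$$0\le\sigma_N^\pm\le\tfrac12C_0\,\Omega\,(1\pm\operatorname{sgn}f_N).$$

Along a further subsequence they converge weakly in $L_1(\rho_X)$ to functions $\sigma^\pm\le\frac12C_0\Omega(1\pm u)$.

For each polynomial $h$ and all large $N$, Lemma 2.3 gives

$$\int h(\sigma_N^+-\sigma_N^-)\,d\rho_X=M^{-d}\sum_j\int hf_Nq_j^2\,d\rho_X=0 .$$

Hence $\sigma^+=\sigma^-$, and both are at most $\frac12C_0\Omega(1-|u|)$. It follows that

$$1-\gamma\le\int(\sigma^++\sigma^-)\,d\rho_X\le C_0\int(1-|u|)\,\Omega\,d\rho_X .\qquad∎$$

*Proof of Proposition 3.3.* Let $\xi_N$ be the largest zero of $p_N$, so that $\xi_N\to1$. By the Christoffel–Darboux formula, $\ell_N(x)=p_N(x)/(\xi_N-x)$ is a multiple of the univariate section $K_N(x,\xi_N)$. By (3), locally uniformly in $(0,\pi)$,

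$$\ell_N(\cos\theta)=b(\cos\theta)\cos(N\theta+\beta(\theta))+o(1),\qquad b(x)=\frac{\sqrt{2\kappa(x)}}{1-x}>0,$$

where $\kappa$ is the univariate density.

Proposition 2.1 in one variable gives expansions $g_{j,N}$, with at most $\varepsilon N/(2d)$ centers each, that tend to $b1_{I_j}$ in measure. For a constant $v\ne0$ to be chosen, put

$$f_N(x)=v\prod_{i=1}^d\ell_N(x_i)+\sum_{j=1}^dg_{j,N}(x_j)\prod_{i\ne j}\ell_N(x_i).$$

This uses at most $1+\varepsilon N/2\le n$ centers for large $N$. Define

$$F(x,y)=v\prod_iy_i+\sum_j1_{I_j}(x_j)\prod_{i\ne j}y_i,\qquad U_N(x)=\big(\cos(N\theta_i+\beta(\theta_i))\big)_{i\le d},$$

where $x_i=\cos\theta_i$. Then $f_N(x)/\prod_ib(x_i)-F(x,U_N(x))\to0$ in measure.

Give $x$ any absolutely continuous law. By the Riemann–Lebesgue lemma, $(x,U_N(x))$ converges in law to $(x,U)$, where $U=(U^1,\dots,U^d)$ has law $\omega$ and is independent of $x$. The function $F$ is continuous almost everywhere. Also $F(x,U)\ne0$ almost surely, because $F(x,\cdot)$ is a nonzero polynomial. Hence $\operatorname{sgn}f_N$ converges weak-$*$ to

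$$u(x)=E\operatorname{sgn}F(x,U).$$

If $x_j\notin I_j$ for some $j$, then $F$ is odd in $y_j$, so $u(x)=0$. On $B$, the function $u$ equals the constant

$$\Psi(v)=E\Big[\prod_i\operatorname{sgn}U^i\cdot\operatorname{sgn}\Big(v+\sum_i\frac1{U^i}\Big)\Big]=\int\operatorname{sgn}(v+s)\,d\mu^{*d}(s).$$

Here $\mu$ is the nonzero finite signed measure $\mu(H)=E[\operatorname{sgn}U^1\cdot1_H(1/U^1)]$. The convolution power $\mu^{*d}$ is nonzero, since its Fourier transform is $\hat\mu^d$. The distributional derivative of $\Psi$ is twice the reflection of $\mu^{*d}$, so $\Psi$ is not zero almost everywhere. Choose $v\ne0$ with $c_d=\Psi(v)\ne0$. ∎

## IV. SAMPLE ERROR

**Proposition 4.1.** *Let $\|f_\rho\|_\infty<1$ and $N^{2d(1+a)}\log N=o(m)$. Put $\mathcal F=\{f\in\Pi_N:\mathcal E(f)\le2\}$. Then*

$$D_m=\sup_{f\in\mathcal F}|\mathcal E_z(f)-\mathcal E(f)|\to0$$

*in probability, and $f_z\in\mathcal F$ with probability tending to $1$.*

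*Proof.* We use the standard covering argument [15]. Since $\phi_r(u)\ge\frac12(1-|r|)|u|^p$, the set $\mathcal F$ is bounded in $L_p(\rho_X)$. By (4) with $\nu=p$,

$$(1+\|f\|_\infty)^p\le B_N:=CN^{d(1+2a)},\qquad f\in\mathcal F .$$

So the loss of each $f\in\mathcal F$ lies in $[0,B_N]$ and has variance at most $2B_N$. On $\mathcal F$ it is $pB_N$-Lipschitz in the supremum norm.

Let $0<\varepsilon<1$. Since $\dim\Pi_N=N^d$, the set $\mathcal F$ contains an $\varepsilon/(pB_N)$-net with at most $(CB_N^2/\varepsilon)^{N^d}$ elements. Bernstein's inequality gives

$$\operatorname{Prob}\{D_m>3\varepsilon\}\le2\,(CB_N^2/\varepsilon)^{N^d}\exp\Big(-\frac{m\varepsilon^2}{5B_N}\Big)\to0 .$$

Comparison with $f=0$ in (2) gives $\mathcal E_z(f_z)\le1+1/m$. If $\mathcal E(f_z)>2$, then $\mathcal E(tf_z)=2$ for some $0<t<1$. By convexity $\mathcal E_z(tf_z)\le1+1/m$, so $D_m\ge1-1/m$. The probability of this tends to $0$. ∎

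## V. ESTIMATE OF LEARNING ERRORS

We combine the preceding estimates by means of the following form of the bathtub principle [16, Theorem 1.14].

**Lemma 5.1.** *Let $g\ge0$ be bounded and measurable. The infimum $L_\gamma(g)$ is attained on a set $A$ with $\omega(A)=\min(\gamma,1)$. If $s_N:X\to[0,1]$ and $\liminf\int s_N\,d\omega\ge1-\gamma$, then*

$$\liminf\int s_Ng\,d\rho_X\ge L_\gamma(g).$$

*Suppose also that $0<\gamma<1$, $\omega(g>\eta\kappa)=\gamma$ and $\omega(g=\eta\kappa)=0$. Then one may take $A=\{g>\eta\kappa\}$, and $\int s_Ng\,d\rho_X\to L_\gamma(g)$ implies $s_N\to1_{X\setminus A}$ in measure.*

*Proof.* The case $\gamma\ge1$ is trivial. If $\gamma=0$, then $s_N\to1$ in measure, and the claims follow. Otherwise choose $\eta\ge0$ and $A$ with $\omega(A)=\gamma$, such that $g\ge\eta\kappa$ on $A$ and $g\le\eta\kappa$ off $A$. For every $s:X\to[0,1]$,

$$\int sg\,d\rho_X-\int_{X\setminus A}g\,d\rho_X=\int|s-1_{X\setminus A}|\,|g-\eta\kappa|\,d\rho_X+\eta\Big(\int s\,d\omega-1+\gamma\Big).$$

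All the assertions follow from this identity. ∎

*Proof of Theorem 1.1.* The lower bound follows from Proposition 2.2 and Lemma 5.1. For the upper bound, let $A$ attain $L_\gamma(G_p)$ and apply Proposition 2.1 to $f^*1_A$. By bounded convergence, we obtain $f_N\in\Sigma_{N,n}$ with

$$\|f_N\|_\infty\le2,\qquad \mathcal E(f_N)\to\mathcal E(f^*1_A)=\mathcal E^*+L_\gamma(G_p).\qquad∎\tag{9}$$

*Proof of Theorem 1.2.* The lower bound follows from (7), Proposition 3.1, and Lemma 5.1 with $s_N=1-|u|$.

For the upper bound, let $A$ attain $L_\gamma(|f_\rho|)$, with $\omega(A)=\min(\gamma,1)$. Let $g=0$ off $A$. On $A$, let $g=1$ where $f_\rho\ge0$ and $g=-1$ elsewhere. Take $f_N\to g$ from Proposition 2.1. Every sign limit $u$ equals $g$ on $A$, and Proposition 3.1 then forces $u=0$ almost everywhere off $A$. By (7), the excess error tends to $\frac12\int_{X\setminus A}|f_\rho|\,d\rho_X$. ∎

*Proof of Theorem 1.3.* (i) It suffices to consider subsequences along which (1) holds. If $\gamma\ge1$, Proposition 2.1 with $g=\operatorname{sgn}f_\rho$ gives $\mathcal R_{N,n}\to\mathcal R^*$. If $\gamma<1$, Proposition 3.2 shows that every sign limit has $|u|<1$ on a set of positive measure. Since $f_\rho\ne0$ almost everywhere, the limit in (7) is positive for every sequence $f_N\in\Sigma_{N,n}$.

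(ii) Suppose $n=o(N)$ and $f_N\in\Sigma_{N,n}$. For fixed $x_2,\dots,x_d$, the function $f_N(\cdot,x_2,\dots,x_d)$ is a univariate expansion with at most $n$ centers. By Proposition 3.1, its sign tends weak-$*$ to $0$. Fubini's theorem and dominated convergence give $\mathcal R(\operatorname{sgn}f_N)\to\frac12$.

Conversely, suppose $n\ge\varepsilon N$ along a subsequence. By Lebesgue's differentiation theorem there are arbitrarily small interior boxes $B$ with $\int_Bf_\rho\,d\rho_X\ne0$. Take $f_N$ from Proposition 3.3. One of the sequences $f_N$ and $-f_N$ has limiting error

$$\frac12-\frac12\Big|c_d\int_Bf_\rho\,d\rho_X\Big|<\frac12 .\qquad∎$$

*Proof of Theorem 1.4.* The functions $f_N$ in (9) eventually belong to $\mathcal F$, since their limiting risk is at most $1$. By (2) and Proposition 4.1, with probability tending to $1$,

$$\mathcal E(f_z)\le\mathcal E(f_N)+4\lambda+\frac1m+2D_m .$$

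Together with Theorem 1.1, this proves the first assertion.

Every subsequence has a further subsequence along which this convergence is almost sure. It is therefore enough to prove (a)–(c) for any deterministic sequence $f_N\in\Sigma_{N,n}$ with $\mathcal E(f_N)-\mathcal E^*\to L_\gamma(G_p)$.

For such a sequence, (5) and Lemma 5.1 show that $\int s_NG_p\,d\rho_X\to L_\gamma(G_p)$ and that the other two terms in (5) tend to $0$. Hence $s_N\to1_{X\setminus A_p}$ in measure, and

$$\int_{A_p}e(\pi(f_N))\,d\rho_X\to0,\qquad\int_{X\setminus A_p}\Delta(\pi(f_N))\,d\rho_X\to0 .$$

On $A_p$ we have $f_\rho\ne0$. There the continuous function $e$ vanishes at just one point of $[-1,1]$, namely $f^*(x)$, which is nonzero and has the sign of $f_\rho(x)$. This gives (a). For $p>1$, strict convexity on $[-1,1]$ shows that $\Delta$ vanishes only at $0$, which gives (b).

Finally let $d=1$. By (a), every sign limit equals $\operatorname{sgn}f_\rho$ on $A_p$. Since $\omega(A_p)=\gamma$, Proposition 3.1 forces it to vanish elsewhere, and (7) gives the limit in (c). For $p=1$ we have $G_1=|f_\rho|$, so this limit is $\frac12L_\gamma(|f_\rho|)$ by Lemma 5.1. ∎

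**Remark.** Propositions 2.2 and 3.2 use only Lemma 2.3 and the fact that $f_N$ has degree $O(N)$. So the lower bound in Theorem 1.1 and the necessity in Theorem 1.3(i) hold for every polynomial kernel of degree $O(N)$ that reproduces $\Pi_N$ with respect to $\rho_X$. This includes the kernels of the generalized de la Vallée Poussin means in [1]. Smoothing the cutoff in that way cannot lower the threshold $(N/2)^d$.
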